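# When Approximate Controllability Passes from the Linear Part to a Semilinear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact controllability of the linearization implies local exact controllability of a semilinear evolution equation. For systems on a Hilbert space with a bounded input operator and initial state zero, we determine when the same test is valid for approximate controllability. It is valid for all continuously differentiable nonlinearities of growth order $p\in(1,\infty]$ if and only if the linear system can approach every state along trajectories that remain bounded in $L_p$. Otherwise, some smooth nonlinearity that vanishes on an arbitrarily large ball makes the reachable set nowhere dense. We also characterize the linear systems whose approximate controllability survives every bounded, Lipschitz continuous, time-variant nonlinearity. For a group, this happens exactly when the linear system is approximately controllable in arbitrarily short time.

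## 1. Introduction

Kolar and Schöberl (2020) used the local surjectivity theorem to show that a semilinear system is locally exactly controllable if its linearization is exactly controllable. This hypothesis is often unavailable. In infinite dimensions with a bounded input operator, it fails whenever the semigroup is compact or there are only finitely many inputs, see Triggiani (1977). Kolar and Schöberl therefore asked whether their approach extends to approximate controllability. They pointed out that the obvious target space, the reachable subspace of the linearization, is not complete.

The literature contains many sufficient conditions for a semilinear system to inherit approximate controllability. Some are range or cost conditions, as in Zhou (1983), Naito (1987), Seidman (1987), and Naito and Seidman (1991). For bounded nonlinearities, which never destroy controllability in finite dimensions (Lukes, 1972), it suffices that the semigroup is compact, see e.g. Mahmudov (2003). It also suffices that the linear system is approximately controllable in arbitrarily short time, see Bashirov and Ghahramanlou (2014). Henríquez and Pinaud (2026) use estimates of the linear trajectories to admit unbounded nonlinearities in finite dimensions. For the heat equation, pointwise globally Lipschitz terms preserve approximate controllability (Fabre et al., 1995), whereas superlinear absorption can prevent it (Henry, 1978). To our knowledge, the linear parts for which the linear test is valid have not been characterized, and neither have those that tolerate all bounded nonlinearities.

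We give both characterizations for arbitrary strongly continuous semigroups on Hilbert spaces and bounded input operators. The first (Theorem 9) answers the question of Kolar and Schöberl. For nonlinearities of growth order $p\in(1,\infty]$, what matters is the $L_p$ norm of the *states* needed to approach a target. The size of the inputs plays no role. If these states stay bounded, the local surjectivity theorem applies after completing the space of trajectories. If they do not, a smooth nonlinearity makes the reachable set nowhere dense. We also show that changing the target space cannot repair the test in general (Theorem 11).

The second characterization (Theorem 15) concerns bounded Lipschitz nonlinearities that may depend on time. They all preserve approximate controllability exactly when the semigroup at each time is compact modulo the states that can be approached in that time. In particular, an exactly controllable wave equation with a non-dense control region acquires a nowhere dense reachable set under a suitable nonlinearity of this kind.

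The obstruction in the first result is a one-sided drift. Such drifts are familiar for systems with an uncontrollable linearization, see e.g. Beauchard and Marbach (2020), and here we use one to bound the states a priori. The obstruction in the second result stores information in parts of the state that the input cannot influence for a while. All our obstructing nonlinearities are nonlocal in space.

## 2. Preliminaries

All spaces are real unless stated otherwise. For a Hilbert space $X$ and a fixed time $\tau>0$, we write $\|\cdot\|_p$ for the norm of $L_p=L_p([0,\tau];X)$, and $q$ for the exponent with $1/p+1/q=1$.

We need the local surjectivity theorem in the form due to Graves (1950).

**Theorem 1.** (Local Surjectivity) *Let $\pi:G\to X$ be a bounded linear surjection between Banach spaces. Let $S$ be defined near $0\in G$, with values in $X$ and $S(0)=0$. If the Lipschitz constant of $S-\pi$ on the ball of radius $r$ tends to zero with $r$, then $S$ maps every neighborhood of $0$ onto a neighborhood of $0$.*

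Section 5 relies on the following result of Benyamini and Sternfeld (1983).

**Theorem 2.** (Lipschitz Retraction) *In an infinite-dimensional normed space $H$, there is a Lipschitz map from the closed unit ball to the unit sphere that fixes every point of the sphere.*

Extending this map by the identity gives a Lipschitz map $\varrho:H\to H$ with $\|\varrho(z)\|\ge1$ and $\|\varrho(z)-z\|\le2$ for all $z$.

## 3. Semilinear Systems

Let $A$ generate a strongly continuous semigroup $T(t)$ on a Hilbert space $X$, and let $B:U\to X$ be a bounded operator from a Hilbert space $U$. We study
$$\dot x=Ax+f(x)+Bu,\qquad x(0)=0,\tag{1}$$
with $u\in L_2([0,\tau];U)$. The *linear system* is (1) with $f=0$. We set $M=\sup_{t\le\tau}\|T(t)\|$ and
$$(Kk)(t)=\int_0^tT(t-s)k(s)\,ds,\qquad Lu=KBu,\qquad L_\tau u=(Lu)(\tau).$$
Solutions of (1) are mild solutions, i.e., continuous solutions of $x=Kf(x)+Lu$.

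The reachable set $\mathcal R_f$ consists of the values $x(\tau)$ of all solutions that exist on $[0,\tau]$, with no bound on the input. The system is *approximately controllable* if $\overline{\mathcal R_f}=X$. It is *locally approximately controllable* if $\overline{\mathcal R_f}$ is a neighborhood of $0$.

Let $\mathcal F_\infty$ be the class of continuously Fréchet differentiable maps $f:X\to X$ such that $f(0)=0$, $Df(0)=0$, and $Df$ is bounded on bounded sets. For $1\le p<\infty$, the class $\mathcal F_p$ of maps of growth order $p$ consists of those $f\in\mathcal F_\infty$ that satisfy
$$\|Df(x)\|\le c\,(1+\|x\|^{p-1})$$
for some $c$.

Our criterion involves the adjoint equation $\dot\phi+A^*\phi=g$, $\phi(\tau)=\xi$, with a source $g\in L_1$. Its mild solution is
$$\phi(t)=T^*(\tau-t)\xi-\int_t^\tau T^*(s-t)g(s)\,ds.$$
By Fubini's theorem, every $k\in L_1$ satisfies
$$\langle (Kk)(\tau),\xi\rangle=\int_0^\tau\big(\langle Kk,g\rangle+\langle k,\phi\rangle\big)\,dt.\tag{2}$$

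**Definition 3.** (Hidden Trajectory) The solution $\phi$ is *hidden* if $B^*\phi(t)=0$ for all $t\in[0,\tau]$. By (2), this is equivalent to
$$\langle L_\tau u,\xi\rangle=\int_0^\tau\langle Lu,g\rangle\,dt\quad\text{for all }u.\tag{3}$$

For $1\le p\le\infty$, we consider the following condition on $A$, $B$ and $\tau$.

**(H$_p$)** There is a constant $C$ such that $\|\xi\|\le C\|g\|_q$ for all hidden trajectories with $g\in L_q$.

**Remark 4.** Approximate controllability of the linear system means that hidden trajectories with $g=0$ have $\xi=0$. Thus (H$_p$) is a stable form of this property. It becomes stronger as $p$ increases.

Hidden trajectories are closely related to the space
$$Z=D(A^*)\cap\ker B^*.$$
If $\psi\in Z$ and $\chi$ is a scalar $C^1$ function, then $\chi(t)\psi$ is hidden, and every solution of (1) satisfies
$$\tfrac{d}{dt}\langle x,\psi\rangle=\langle x,A^*\psi\rangle+\langle f(x),\psi\rangle.\tag{4}$$
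Conversely, let $\phi$ be hidden and $\chi(0)=\chi(\tau)=0$. Testing the adjoint equation with elements of $D(A)$ gives
$$\int_0^\tau\chi\phi\,dt\in Z,\qquad A^*\int_0^\tau\chi\phi\,dt=\int_0^\tau(\dot\chi\phi+\chi g)\,dt.\tag{5}$$

## 4. Validity of the Linear Test

We first enlarge the set of inputs (Lemma 5) and express (H$_p$) in terms of state trajectories (Lemma 6). We then show that the condition is sufficient (Theorem 7) and necessary (Theorem 8).

Let $X_{-1}\supset X$ be the dual space of $D(A^*)$. The semigroup extends to $X_{-1}$, where its generator has the domain $X$, see Tucsnak and Weiss (2009). Let $W$ be the closure of $\operatorname{ran}B$ in $X_{-1}$. By the Hahn–Banach theorem, $W$ is the annihilator of $Z$.

**Lemma 5.** *If $w\in C^1([0,\tau];W)$, then $Kw$ belongs to $C([0,\tau];X)$ and is a uniform limit of trajectories $Lu_n$.*

*Proof.* Fix $\lambda$ in the resolvent set of $A$, and put $\tilde w=(\lambda-A)^{-1}w$. Integration by parts yields
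$$Kw=\tilde w-T(\cdot)\tilde w(0)+K(\lambda\tilde w-\dot{\tilde w}).$$
Hence $K$ is bounded from $C^1([0,\tau];X_{-1})$ to $C([0,\tau];X)$. The claim follows because polynomials in $t$ with coefficients in $\operatorname{ran}B$ are dense in $C^1([0,\tau];W)$. $\square$

**Lemma 6.** *Let $1\le p\le\infty$. Then (H$_p$) holds if and only if the closure of*
$$\mathcal D=\{L_\tau u:\ \|Lu\|_p\le1\}$$
*is a neighborhood of $0$.*

*Proof.* If $\overline{\mathcal D}$ contains the ball of radius $1/C$, then (3) and Hölder's inequality give (H$_p$).

Assume (H$_p$) with $p<\infty$, and let $\xi$ satisfy $|\langle y,\xi\rangle|\le1$ for all $y\in\mathcal D$. The functional $Lu\mapsto\langle L_\tau u,\xi\rangle$ has norm at most one on a subspace of $L_p$. It is therefore represented by some $g$ with $\|g\|_q\le1$. This is (3), so $\|\xi\|\le C$. Since $\mathcal D$ is convex and symmetric, the separation theorem shows that $\overline{\mathcal D}$ contains the ball of radius $1/C$.

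Now assume (H$_\infty$), and let $\|x_1\|\le1$. On the sources of hidden trajectories, the functional $g\mapsto\langle x_1,\xi\rangle$ is well defined and bounded by $C\|g\|_1$. It is represented by some $v$ with $\|v\|_\infty\le C$. Inserting the hidden trajectories $\chi(t)\psi$, we find for each $\psi\in Z$ that
$$\langle v(t),\psi\rangle=\int_0^t\langle v,A^*\psi\rangle\,ds\ \text{ a.e.},\qquad\langle x_1,\psi\rangle=\int_0^\tau\langle v,A^*\psi\rangle\,ds.\tag{6}$$

Extend $v$ by zero, and put $v_n=\rho_n*v$ with nonnegative mollifiers $\rho_n$ supported in $(0,1/n)$. Then $v_n$ is smooth, $v_n(0)=0$, and $\|v_n\|_\infty\le C$. By (6), the function $w_n=\dot v_n-Av_n$ takes values in $W$ on $[0,\tau]$, and $v_n=Kw_n$. Moreover, $\Pi(v_n(\tau)-x_1)$ tends weakly to zero, where $\Pi$ is the orthogonal projection onto the closure of $Z$ in $X$.

The vector $j_n=(I-\Pi)(x_1-v_n(\tau))$ lies in $W$. The functions $K(w_n+\rho_l(\tau-\cdot)j_n)$ are bounded by $C+M(1+C)$, and as $l\to\infty$ their final values tend to
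$$v_n(\tau)+j_n=x_1+\Pi(v_n(\tau)-x_1).$$
By Lemma 5, this point lies in $C'\overline{\mathcal D}$ with $C'=(1+M)(1+C)$. Closed convex sets are weakly closed, so $x_1\in C'\overline{\mathcal D}$. $\square$

We can now apply the local surjectivity theorem on the closure of the set of linear trajectories.

**Theorem 7.** *Let $1<p\le\infty$ and $f\in\mathcal F_p$. If (H$_p$) holds, then (1) is locally approximately controllable.*

*Proof.* Let $G$ be the closure of $\{(Lu,L_\tau u)\}$ in $L_p\times X$, and let $\pi(v,x_1)=x_1$. By Lemma 6, the image of a bounded subset of $G$ under $\pi$ is dense in a ball. Since $G$ is complete, the usual iteration from the open mapping theorem shows that $\pi:G\to X$ is surjective.

Let $\ell(r)$ be the Lipschitz constant of $x\mapsto f\circ x$ as a map from the ball of radius $r$ in $L_p$ to $L_1$. We claim that $\ell(r)\to0$ as $r\to0$. For $p=\infty$, this follows from the continuity of $Df$ and $Df(0)=0$. For $p<\infty$ and every $\varepsilon>0$, we have $\|Df(x)\|\le\varepsilon+c_\varepsilon\|x\|^{p-1}$. Hölder's inequality then gives
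$$\ell(r)\le\varepsilon\tau^{1/q}+c_\varepsilon(2r)^{p-1},$$
which proves the claim.

Choose $r$ with $M\tau^{1/p}\ell(2r)\le1/2$. For $\|v\|_p\le r$, Banach's fixed-point theorem gives a unique solution $x(v)$ of $x=v+Kf(x)$ with $\|x\|_p\le2r$. The map $v\mapsto x(v)$ has Lipschitz constant at most $2$. Near $0\in G$, define
$$S(v,x_1)=x_1+\big(Kf(x(v))\big)(\tau).$$
The Lipschitz constant of $S-\pi$ on the ball of radius $r$ is at most $2M\ell(2r)$. By Theorem 1, $S$ maps this open ball onto a neighborhood of $0$.

If $v=Lu$, then $x(v)$ is the solution of (1), so $S(Lu,L_\tau u)\in\mathcal R_f$. Such pairs are dense in $G$, and $S$ is continuous. Hence the neighborhood lies in $\overline{\mathcal R_f}$. $\square$

The converse also covers globally Lipschitz nonlinearities, i.e., the case $p=1$.

**Theorem 8.** *Let $1\le p\le\infty$. Assume that the linear system is approximately controllable and that (H$_p$) fails. For every $R>0$, there is a smooth $f\in\mathcal F_p$, with all derivatives bounded on bounded sets, such that*
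$$f(x)=0\ \text{ for }\|x\|\le R,\qquad\langle f(x),x\rangle=0\ \text{ for all }x,$$
*and $\mathcal R_f$ is nowhere dense.*

*Proof.* There are hidden trajectories $\phi_n$ with $\|\xi_n\|=1$ and $\|g_n\|_q\le4^{-n}$. By (3), $\langle y,\xi_n\rangle\to0$ for all $y$ in the dense range of $L_\tau$. Thus $\xi_n$ tends weakly to zero. Since $\phi_1\ne0$, formula (5) provides a unit vector $\psi\in Z$. The set $\{T(t)\psi:t\le\tau\}$ is compact, so
$$\sup_{t\le\tau}|\langle\psi,\phi_n(t)\rangle|\to0.\tag{7}$$

*Choice of $f$.* Put $a=\|A^*\psi\|$ and $s_0=R+1$. We take
$$f(x)=h(\|x\|)\Big(\psi-\frac{\langle x,\psi\rangle}{\|x\|^2}\,x\Big),\tag{8}$$
where $h\ge0$ is smooth, vanishes on $[0,R]$, and satisfies $h(s)\ge4as$ for $s\ge s_0$. We further require that, for every constant $c$,
$$\sup\Big\{\int_0^\tau\|x\|\,\|g_n\|\,dt:\ \int_0^\tau h(\|x\|)\,dt\le c\Big\}\to0.\tag{9}$$

For $p<\infty$, choose $h(s)=(4a+1)s^p$ for $s\ge s_0$. Then $f\in\mathcal F_p$, and (9) follows from Hölder's inequality.

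For $p=\infty$, the function $\bar g(t)=\sum_n2^n\|g_n(t)\|$ is integrable. For $k=0,1,\dots$, choose $\beta_k\ge0$ with $\int_{\{\bar g>\beta_k\}}\bar g\,dt\le2^{-k}$. Then
$$2^n\int_0^\tau\|x\|\,\|g_n\|\,dt\le\sum_{k\ge0}\int_{\{\|x\|>k\}}\bar g\,dt\le2+\int_0^\tau\sum_{k<\|x(t)\|}\beta_k\,dt.$$
Hence (9) holds if we choose $h(s)\ge4as+\sum_{k<s}\beta_k$ for $s\ge s_0$.

*A priori bound.* Fix $\rho>0$, and consider any solution with $\|x(\tau)\|\le\rho$. All bounds below are independent of the input. By (4), $\mu=\langle x,\psi\rangle$ satisfies
$$\dot\mu\ge-a\|x\|+h(\|x\|)\big(1-\mu^2/\|x\|^2\big).$$
Let $J=\{t:\|x\|>s_0+2|\mu|\}$. On $J$ we have $\mu^2/\|x\|^2\le1/4$ and $a\|x\|\le h(\|x\|)/4$. Therefore
$$\dot\mu\ge\tfrac12h(\|x\|)\ \text{ on }J,\qquad\dot\mu\ge-a(s_0+2|\mu|)\ \text{ on }[0,\tau].\tag{10}$$

The function $\Gamma(\mu)=\int_0^\mu(s_0+2|s|)^{-1}ds$ is an increasing bijection of $\mathbb R$, and $\frac d{dt}\Gamma(\mu)\ge-a$. Integrating over $[0,t]$ and over $[t,\tau]$ gives
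$$-a\tau\le\Gamma(\mu(t))\le\Gamma(\rho)+a\tau.\tag{11}$$
So $\mu$ is bounded, and hence $\|x\|$ is bounded outside $J$. Integrating (10) now yields
$$\int_0^\tau h(\|x\|)\,dt\le c_\rho.\tag{12}$$

*The reachable set.* Define
$$E(t)=\exp\int_0^t\frac{h(\|x\|)\,\mu}{\|x\|^2}\,ds.$$
The integrand is bounded in modulus by $h(\|x\|)/R$, so $E$ and $1/E$ are bounded by (12). The product rule gives $Ex=K\big(Eh(\|x\|)\psi+EBu\big)$. Thus (2) implies
$$E(\tau)\langle x(\tau),\xi_n\rangle=\int_0^\tau E\,\big(\langle x,g_n\rangle+h(\|x\|)\langle\psi,\phi_n\rangle\big)\,dt.$$
By (7), (9) and (12), we conclude that
$$\sup\{|\langle y,\xi_n\rangle|:\ y\in\mathcal R_f,\ \|y\|\le\rho\}\to0.$$
If $\overline{\mathcal R_f}$ contained a closed ball with center $x_*$ and radius $r>0$, it would contain the points $x_*\pm r\xi_n$. This contradicts the last limit for $\rho>\|x_*\|+r$. $\square$

If $T(t)$ is a contraction semigroup, the identity $\langle f(x),x\rangle=0$ excludes blow-up, so the obstruction is not caused by a lack of solutions. Combining the preceding statements gives our first main result.

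**Theorem 9.** *Let $1<p\le\infty$, and let the linear system be approximately controllable on $[0,\tau]$. The following are equivalent.*

1. *System (1) is locally approximately controllable on $[0,\tau]$ for every $f\in\mathcal F_p$.*
2. *Condition (H$_p$) holds.*
3. *There is a constant $C$ such that every $x_1\in X$ is a limit of states $L_\tau u_n$ with $\|Lu_n\|_p\le C\|x_1\|$.*

*If they fail, then $\mathcal R_f$ is nowhere dense for some smooth $f\in\mathcal F_p$ that vanishes on a prescribed ball.*

*Proof.* Statements 2 and 3 are equivalent by Lemma 6. The rest follows from Theorems 7 and 8. $\square$

The class considered by Kolar and Schöberl (2020) lies in $\mathcal F_\infty$ and contains the maps (8). For their class, the exact criterion is therefore (H$_\infty$).

For global approximate controllability, the criterion is simpler.

**Theorem 10.** *Let $1\le p\le\infty$. System (1) is approximately controllable for every $f\in\mathcal F_p$ if and only if $Z=\{0\}$.*

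*Proof.* Suppose that $Z$ contains a unit vector $\psi$, and take (8) with $h(s)=(4a+1)s$ for $s\ge s_0$. Then $f\in\mathcal F_1$, and the left inequality in (11) confines $\mathcal R_f$ to a half-space.

If $Z=\{0\}$, then $W=X_{-1}$. Given $x_1$, put $\bar x(t)=tx_1/\tau$ and $w=\dot{\bar x}-A\bar x-f(\bar x)$. Then $\bar x=Kf(\bar x)+Kw$, and Lemma 5 gives inputs with $Lu_n\to Kw$ uniformly. Since $f$ is Lipschitz on bounded sets, Gronwall's lemma shows that the corresponding solutions exist for large $n$ and converge uniformly to $\bar x$. $\square$

One might still hope to approach all targets that are small in some dense subspace, such as the reachable subspace with a complete norm of its own. For a large class of parabolic systems, this fails for every choice of the subspace and the norm.

**Theorem 11.** *Let $A$ be self-adjoint with compact resolvent, $\dim X=\infty$, and $Bu=bu$ with a scalar input and $0\ne b\in D(A)$. There is a vector $\psi$ such that for $f(x)=\|x\|^2\psi$,*
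$$\overline{\mathcal R_f}\cap\big(-\overline{\mathcal R_f}\big)\subset\mathbb Rb.$$

*Proof.* Normalize $\|b\|=1$. Let $e_n$ be an orthonormal basis with $Ae_n=-\lambda_ne_n$ and $\lambda_n\to\infty$. Put $b_n=\langle b,e_n\rangle$ and $\zeta_n=e_n-b_nb\in Z$. The numbers
$$\varepsilon_n=\|(A+\lambda_n)\zeta_n\|=|b_n|\,\|(A+\lambda_n)b\|$$
are square summable. Choose $c_n>0$ with $\sum c_n^2=1$ and $(\varepsilon_n+|b_n|)/c_n\to0$, and set $\psi=\sum c_ne_n$.

For large $n$ we have $\langle\psi,\zeta_n\rangle\ge c_n/2$, and (4) gives
$$\big(\tfrac d{dt}+\lambda_n\big)\langle x,\zeta_n\rangle\ge\tfrac{c_n}2\|x\|^2-\varepsilon_n\|x\|\ge\tfrac{c_n}4\|x\|^2-\varepsilon_n^2/c_n.$$
Let $m_n$ be the mean of $\|x\|^2$ over $[\tau-1/\lambda_n,\tau]$. Integration yields
$$\langle x(\tau),\zeta_n\rangle\ge\frac{c_n}{\lambda_n}\Big(\frac{m_n}{4e}-\frac{\varepsilon_n^2}{c_n^2}\Big).\tag{13}$$

Let $x_1\in\overline{\mathcal R_f}\setminus\mathbb Rb$. There is a unit vector $\zeta\in Z$ with $\langle x_1,\zeta\rangle\ne0$. By (4), every solution satisfies
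$$|\langle x(\tau),\zeta\rangle|\le\sqrt{m_n}+\lambda_n^{-1}\big(\|A\zeta\|\sqrt{m_n}+m_n\big).$$
Thus $m_n$ has a positive lower bound, uniformly for large $n$ and for all solutions that end near $x_1$. By (13), $\langle x_1,\zeta_n\rangle>0$ for all large $n$. This cannot hold for both $x_1$ and $-x_1$. $\square$

## 5. Bounded Nonlinearities

In this section, the nonlinearity in (1) may depend on time. Let $\mathcal B$ be the class of bounded continuous maps $f:[0,\tau]\times X\to X$ that are globally Lipschitz in $x$, uniformly in $t$. The space
$$N_t=\{\xi\in X:\ B^*T^*(s)\xi=0\ \text{ for }0\le s\le t\}$$
is the orthogonal complement of the states that the linear system reaches in time $t$. The relevant condition is now the following.

**(C)** For every $t\in(0,\tau]$, the restriction of $T^*(t)$ to $N_t$ is compact.

We first prove sufficiency (Theorem 12) by combining the two known arguments for compact semigroups and for short control times. For necessity, we construct a memory (Lemma 13) and place copies of it in the state space (Theorem 14).

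**Theorem 12.** *If the linear system is approximately controllable and (C) holds, then (1) is approximately controllable for every $f\in\mathcal B$.*

*Proof.* Fix $x_1\in X$ and $\varepsilon>0$. Let $F=\sup\|f\|$, and choose $\delta\in(0,\tau)$ with $MF\delta\le\varepsilon$. For an input $u$ with solution $x$, put $y(u)=(Kf(\cdot,x))(\tau-\delta)$. This vector depends continuously on $u$, and only on its restriction to $[0,\tau-\delta]$. Furthermore,
$$\|y(u)\|\le MF\tau,\qquad\|x(\tau)-L_\tau u-T(\delta)y(u)\|\le\varepsilon.\tag{14}$$

Let $\Pi$ be the orthogonal projection onto $N_\delta$. By (C), the closure $\mathcal K$ of $\{\Pi T(\delta)y:\|y\|\le MF\tau\}$ is compact and convex. Since $L_\tau$ has dense range, a finite partition of unity on $\mathcal K$ gives a continuous map $\sigma$ from $\mathcal K$ to the inputs with $\|L_\tau\sigma(k)+k-x_1\|\le\varepsilon$. By Schauder's theorem, some $k\in\mathcal K$ satisfies $k=\Pi T(\delta)y(\sigma(k))$.

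Inputs supported in $[\tau-\delta,\tau]$ produce a dense subset of $N_\delta^\perp$. Choose such an input $u'$ with
$$\|L_\tau u'+(I-\Pi)T(\delta)y(\sigma(k))\|\le\varepsilon.$$
By (14), the input $\sigma(k)+u'$ yields $\|x(\tau)-x_1\|\le3\varepsilon$. $\square$

The next lemma provides a nowhere dense set $\mathcal S$ into which every vector $y$ can be moved by a bounded displacement $d(y)$. Each element of $\mathcal S$ has room to store this displacement, which is written by a map $\operatorname{wr}$ and read by a map $\operatorname{rd}$.

**Lemma 13.** *There are a separable infinite-dimensional Hilbert space $H$, a closed nowhere dense set $\mathcal S\subset H$, a point $z^*\in\mathcal S$, and bounded Lipschitz maps $d,\operatorname{rd}:H\to H$ and $\operatorname{wr}:H\times H\to H$ with the following properties.*

- *(a) $y+d(y)\in\mathcal S$ for all $y\in H$.*
- *(b) $\operatorname{wr}(z+\theta\operatorname{wr}(z,y),y)=\operatorname{wr}(z,y)$ for all $z,y\in H$ and $\theta\in\mathbb R$.*
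- *(c) $\operatorname{rd}(z+\operatorname{wr}(z,y))=d(y)$ for all $z\in\mathcal S$ and $y\in H$.*
- *(d) $\operatorname{wr}(z^*,z^*)=\operatorname{rd}(z^*)=0$.*

*Proof.* Let $H=L_2((0,1);\mathbb R\times\ell_2)$, write its elements as $z=(a,b)$, and fix a unitary map $\iota:H\to\ell_2$. Let $\mathcal S$ be the set of $z$ for which some $s_*\in(0,1]$ satisfies
$$\|a\|_{L_2(0,s_*)}=1,\qquad b=0\ \text{ on }(0,s_*).$$
Passing to a convergent subsequence of the numbers $s_*$ shows that $\mathcal S$ is closed. Adding a small nonzero constant to $b$ takes a point out of $\mathcal S$, so its interior is empty. Let $z^*$ be the constant function $(1,0)$.

For a Lipschitz function $\beta$ on $[0,\infty)$ that vanishes beyond some $\rho$, define
$$(C_\beta z)(s)=\beta(\nu_z(s))\,z(s),\qquad\nu_z(s)=\|z\|_{L_2(0,s)}.$$
Then $\|C_\beta z\|\le\rho\sup|\beta|$. We also have $|\nu_z-\nu_{z'}|\le\|z-z'\|$. If $\|z-z'\|\le1$, the difference $\beta(\nu_z)-\beta(\nu_{z'})$ therefore vanishes where $\nu_z>\rho+1$, and
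$$\|C_\beta z-C_\beta z'\|\le\big((\rho+1)\operatorname{Lip}\beta+\sup|\beta|\big)\|z-z'\|.$$
Thus $C_\beta$ is bounded and globally Lipschitz. We write $C_{[r]}$ for a fixed such map with $\beta=1$ on $[0,r]$.

With $\tilde y=\varrho(y)$ from Section 2 and the pointwise norm $|\cdot|$, set
$$d(y)=\tilde y-C_{[1]}\tilde y+\big(|C_{[1]}\tilde y|,0\big)-y.$$
This map is Lipschitz and bounded by some constant $D$, and $d(z^*)=0$. Since $\|\tilde y\|\ge1$, there is an $s_*$ with $\nu_{\tilde y}(s_*)=1$. On $(0,s_*)$ we have $y+d(y)=(|\tilde y|,0)$, which proves (a).

Next define
$$c(a)=\sqrt6\,(1-\nu_a)^+a,\qquad\operatorname{wr}(z,y)=\big(0,\ c(a)\,\iota d(y)\big),$$
$$\operatorname{rd}(z)=\iota^{-1}\int_0^1c(a)\,\big(C_{[1+D]}z\big)_2\,ds,$$
where the subscript $2$ denotes the $\ell_2$ component. The map $c$ is a scalar version of $C_\beta$. Hence $\operatorname{wr}$ and $\operatorname{rd}$ are bounded bilinear expressions in bounded Lipschitz maps, and so are bounded and Lipschitz. Property (b) holds because writing leaves $a$ unchanged, and (d) is immediate.

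For $z\in\mathcal S$, the function $c(a)$ vanishes outside $(0,s_*)$, and
$$\|c(a)\|^2=6\int_0^1(1-\sqrt\sigma)^2\,d\sigma=1.$$
On $(0,s_*)$, the function $z+\operatorname{wr}(z,y)$ equals $(a,c(a)\iota d(y))$ and has norm at most $1+D$. So $C_{[1+D]}$ does not change it there, and (c) follows. $\square$

**Theorem 14.** *If (C) fails, then for every $\varepsilon>0$ there is an $f\in\mathcal B$ with $f(t,0)=0$ and $\sup\|f\|\le\varepsilon$ such that $\mathcal R_f$ is nowhere dense.*

*Proof.* Let (C) fail at $t_0$, and choose $\delta=\tau/k$ with an integer $k$ and $2\delta\le t_0$. A noncompact operator between Hilbert spaces is bounded below on some infinite-dimensional subspace. Let $V\subset N_{t_0}$ be such a subspace for $T^*(t_0)$. By the semigroup property, $T^*(\delta)$ and $T^*(2\delta)$ are also bounded below on $V$.

Choose orthonormal vectors $\xi_n\in V$ with
$$T^*(i\delta)\xi_n\perp T^*(i'\delta)\xi_l\qquad(n\ne l,\ \ i,i'\in\{1,2\}).$$
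This can be done inductively, since each step imposes finitely many linear conditions. Define $Q_j:X\to H$ by requiring that $Q_j^*$ maps an orthonormal basis of $H$ bijectively onto $\{\xi_n:n\equiv j\bmod2\}$. Then $Q_j$ is surjective, and
$$Q_jT(s)B=0\qquad(0\le s\le2\delta).\tag{15}$$
By the orthogonality above, the operator
$$x\mapsto\big(Q_jT(\delta)x,\ Q_{j+1}T(2\delta)x\big)\in H\times H$$
has an adjoint that is bounded below. It therefore has a bounded right inverse $E_j$.

For $t\le j\delta$, put $z_j=z_j(t,x)=z^*+Q_jT(j\delta-t)x$. Let $\alpha_1$ and $\alpha_2$ be continuous functions with integral one, supported in $(0,\delta/2)$ and $(\delta/2,\delta)$, respectively. For $t=(j-1)\delta+s$ with $0\le s\le\delta$ and $1\le j<k$, define
$$f(t,x)=T(s)E_j\big(\alpha_1(s)\operatorname{wr}(z_j,z_{j+1}),\ \alpha_2(s)\operatorname{rd}(z_j)\big).$$
On $[\tau-\delta,\tau]$, set $f=0$. Then $f\in\mathcal B$, and $f(t,0)=0$ by (d).

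Consider a solution for an arbitrary input. For $j<k$, the variation of constants formula and (15) give
$$\dot z_j=\alpha_1\operatorname{wr}(z_j,z_{j+1}),\qquad\dot z_{j+1}=\alpha_2\operatorname{rd}(z_j)$$
on $[(j-1)\delta,j\delta]$. The input does not appear in these equations.

We claim that $z_j\in\mathcal S$ at time $(j-1)\delta$ for $j=1,\dots,k$. For $j=1$ this holds because $x(0)=0$. Suppose that $j<k$, and that $z_j=z\in\mathcal S$ and $z_{j+1}=y$ at time $(j-1)\delta$. During the first half of the interval, $z_{j+1}$ is constant, and by (b), $z_j$ moves to $z+\operatorname{wr}(z,y)$. During the second half, $z_j$ is constant, and by (c), $z_{j+1}$ moves to $y+d(y)$. This point lies in $\mathcal S$ by (a), which proves the claim.

On the last interval $z_k$ is constant, so
$$z^*+Q_kx(\tau)\in\mathcal S$$
for every input. Since $Q_k$ is continuous and open, $\mathcal R_f$ is nowhere dense. Finally, replacing $f$ by $\kappa f(t,x/\kappa)$ multiplies both $\sup\|f\|$ and the reachable set by $\kappa>0$. $\square$

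This leads to our second main result.

**Theorem 15.** *Let the linear system be approximately controllable on $[0,\tau]$. Then (1) is approximately controllable on $[0,\tau]$ for every $f\in\mathcal B$ if and only if (C) holds. If $T(t)$ is a group, this is equivalent to approximate controllability of the linear system in every positive time.*

*Proof.* The first assertion follows from Theorems 12 and 14.

For a group, (C) means that all spaces $N_t$ are finite-dimensional. This is trivially true if they all vanish. Conversely, finite-dimensional spaces that decrease with $t$ are constant on intervals $[t_1,t_1+\eta]$ with arbitrarily small $t_1>0$. Then $T^*(s)N_{t_1}\subset N_{t_1}$ for $0\le s\le\eta$, and hence for all $s\ge0$. It follows that $N_{t_1}\subset N_\tau=\{0\}$. $\square$

For the wave equation with a control region that is not dense, finite propagation speed makes $N_t$ infinite-dimensional for small $t$. Theorem 14 therefore applies for every $\tau$, even if the linear system is exactly controllable.

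## 6. Examples

**Example 16.** (Heat Equation) Let $A$ be the Dirichlet Laplacian on a smooth bounded connected domain $\Omega\subset\mathbb R^d$. Let $B$ be multiplication by the indicator function of a set $\omega$ of positive measure. The linear system is approximately controllable.

If $0\ne\psi\in Z$, then
$$\phi_n(t,z)=e^{-n^2(\tau-t)}\cos(nz_1)\psi(z)$$
is hidden, with $\|\phi_n(\tau)\|\to\|\psi\|/\sqrt2$ and $\|g_n\|_q=O(n^{1-2/q})$. Together with Theorem 10, this shows that for $p>2$ the linear test is valid if and only if $Z=\{0\}$. For $d\le3$ the elements of $Z$ are continuous, so this means that $\omega$ meets every ball in $\Omega$ in a set of positive measure.

If $\omega$ misses a ball, even (H$_1$) fails. Take a cutoff function $\chi$ supported in this ball, and smooth orthonormal $\xi_n$ supported in a smaller closed ball near which $\chi=1$. Then $\chi T(\tau-t)\xi_n$ is hidden. Its source $[\Delta,\chi]T(\tau-t)\xi_n$ tends to zero uniformly, because the heat kernel is smooth off the diagonal up to time zero.

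**Example 17.** (Finitely Many Smooth Actuators) Let $\dim X=\infty$, and let $\operatorname{ran}B$ have a finite basis $b_i\in D(A)$. Choose $\eta_i\in D(A^*)$ with $\langle\eta_i,b_j\rangle=\delta_{ij}$. For every $\xi$, the function
$$\phi(t)=T^*(\tau-t)\xi-\sum_i\beta_i(t)\eta_i,\qquad\beta_i(t)=\langle\xi,T(\tau-t)b_i\rangle,\tag{16}$$
is hidden, with source $-\sum_i(\dot\beta_i\eta_i+\beta_iA^*\eta_i)$. Along an orthonormal sequence of vectors $\xi$, the functions $\beta_i$ tend to zero in $C^1$. Thus (H$_p$) fails for every generator and every $p$.

**Example 18.** (One Rough Actuator) Let $\mathcal N\subset\{1,2,\dots\}$ be infinite and $\tau=2\pi$. On $\ell_2(\mathcal N;\mathbb C)$, regarded as a real space, consider the linear system
$$\dot x_n=inx_n+u/n$$
with a real input. It is not exactly controllable. For $\beta(t)=B^*T^*(\tau-t)\xi$, the derivative
$$P_\xi(t)=\dot\beta(t)=\operatorname{Re}\sum_{n\in\mathcal N}i\xi_ne^{int}$$
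satisfies $\|P_\xi\|_2^2=\pi\|\xi\|^2$. We claim that for $p\ge2$, condition (H$_p$) is equivalent to
$$\|P_\xi\|_2\le C\|P_\xi\|_q\quad\text{for all }\xi.\tag{17}$$

For necessity, apply (H$_p$) to (16) with finitely supported $\xi$, and use $\|\beta\|_\infty\le\|P_\xi\|_1$. For sufficiency, note that a hidden trajectory satisfies $\beta(t)=\int_t^\tau B^*T^*(s-t)g(s)\,ds$. Differentiation and Minkowski's inequality give $\|P_\xi+B^*g\|_2\le\sqrt\pi\,\|g\|_1$. Hence $\|P_\xi\|_q\le C\|g\|_q$, and (17) yields (H$_p$).

So the linear test is always valid for $1<p\le2$. For $p>2$, inequality (17) says that $\mathcal N\cup-\mathcal N$ is a $\Lambda(2)$ set in the sense of Rudin (1960). This holds for lacunary sets, and the Dirichlet kernels show that it fails for the set of all positive integers.

Up to scaling, the latter case is the string $w_{tt}=w_{zz}+(\pi-z)u$ on $(0,\pi)$ with fixed ends. Its critical growth order is therefore exactly $2$. In particular,
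$$w_{tt}=w_{zz}+w^2+(\pi-z)u(t)$$
is locally approximately controllable in $H_0^1\times L_2$ in time $2\pi$.

**Example 19.** (A Bounded Time-Invariant Obstruction) The nonlinearity of Theorem 14 depends on time. For particular systems, a smooth time-invariant one suffices. On $\mathbb R\times L_2(0,1)\times L_2(0,1)$, with state $(v,y,w)$, consider
$$\dot v=u,\qquad y_t+y_z=0,\quad y(t,0)=v,\qquad w_t=-zw+v+\sum_{n\ge1}\chi(4^{-n}\|y\|^2)\,\zeta_n.$$
Here $\chi\ge0$ is smooth, supported in $(1/4,8)$, and equal to one on $[1/2,4]$. The functions $\zeta_n=4^n1_{I_n}$ are built on disjoint intervals of length $16^{-n}$. The nonlinearity is smooth and bounded, and belongs to $\mathcal F_1$.

The linear system is approximately controllable for $\tau>1$. Indeed, the values of $v$ on $[\tau-1,\tau]$ determine $v(\tau)$ and $y(\tau)$. Its earlier values produce a dense set of contributions to $w(\tau)$, by uniqueness for the Laplace transform.

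Now consider a solution with $\|x(\tau)\|<e^{-\tau}/4$. Suppose that $\|y(t)\|^2=\int_{t-1}^tv^2\,ds$, with $v=0$ for negative times, has its maximum in $[4^n,4^{n+1})$ for some $n\ge1$, attained at $t_0$. One half of $[t_0-1,t_0]$ carries at least half of this integral. Hence $\chi(4^{-n}\|y\|^2)=1$ on $[t_0-\frac12,t_0]$ or on $[t_0,t_0+\frac12]$. This interval lies in $[0,\tau]$, because $y$ is small at both ends. It follows that
$$\langle w(\tau),\zeta_n\rangle\ge\tfrac12e^{-\tau}-4^{-n}\int_0^\tau|v|\,dt\ge\tfrac12e^{-\tau}-(\tau+1)2^{1-n}.$$

So $n$ is bounded in terms of $\tau$ alone. Then $v$ is bounded in $L_2$, only finitely many $\zeta_n$ occur, and $w(\tau)$ lies in a fixed compact set. The system is therefore not locally approximately controllable in any time.

## 7. Conclusion

For Hilbert space systems with a bounded input operator, the linear test for approximate controllability is valid in the class $\mathcal F_p$, $1<p\le\infty$, exactly when targets can be approached along $L_p$-bounded trajectories. Approximate controllability survives all bounded, Lipschitz, time-variant nonlinearities exactly under condition (C). When either criterion fails, the reachable set can be nowhere dense.

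Two questions are left open. For $p=1$, we have shown that (H$_1$) is necessary, but not that it is sufficient. For bounded time-invariant Lipschitz nonlinearities, (C) is sufficient and Example 19 shows that some condition is needed, but we do not know the exact one.
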